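\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\bG}{\bm{\Gamma}}
\newcommand{\bL}{\bm{\Lambda}}
\newcommand{\bDel}{\bm{\Delta}}
\newcommand{\calD}{\mathcal{D}}
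\newcommand{\calI}{\mathcal{I}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{Innovation Pursuit Without Angle Conditions:\\ Exact Subspace Clustering from Linearly Many Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Innovation Pursuit (iPursuit) clusters a union of subspaces by solving linear programs, provided that no subspace lies in the sum of the others. Its existing guarantees also restrict the angles between the subspaces or require a favorable constraint vector. This paper removes both requirements for well-distributed data. For two subspaces, we compute a constraint vector with which the original program clusters the data exactly, whatever the principal angles and the dimension of the intersection. For any number of subspaces, a restricted form of the program identifies the subspaces consecutively. The sufficient conditions are deterministic. For random data, they hold once the number of points in each subspace is a sufficiently large multiple of its dimension, which is the optimal order. The multiple is polynomial in the inverse of the smallest cluster proportion, and hence in the number of subspaces when the clusters have equal sizes. The clusters may have unknown covariances with condition numbers below $2$. At condition number $2$, we show that low-degree polynomials need a nearly quadratic number of points even to detect two hyperplanes.
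\end{abstract}

\begin{IEEEkeywords}
Subspace Clustering, Innovation Pursuit, Linear Programming, Sample Complexity, Kurtosis.
\end{IEEEkeywords}

\section{Introduction}
High-dimensional data produced by several sources is often modeled as a union of linear subspaces, and subspace clustering seeks to recover the source of every point. The problem is hardest when the subspaces almost coincide. Two subspaces of dimension $1000$ may share $999$ dimensions and differ by a tiny angle in the last one.

Rahmani and Atia \cite{RA} introduced iPursuit for such data. Given a data matrix $\bD$ with column space $\calD$ and a constraint vector $\bq$, it solves
\[
(\text{IP})\qquad \min_{\bc}\ \|\bc^T\bD\|_1\quad\text{s.t.}\quad \bc\in\calD,\quad \bc^T\bq=1,
\]
in order to find a direction orthogonal to all the subspaces but one. Such directions exist as soon as no subspace lies in the sum of the others. We show that this is the only geometric condition needed for efficient and exact clustering, even when the number of points is only proportional to the dimension.

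\subsection{Related work}
The main result of \cite{RA} (Theorem 2 there, extended to multiple subspaces in Theorem 4) gives two inequalities under which (IP) succeeds. One involves the smallest principal angle, and the other the coherency of $\bq$ with the unknown innovation subspace. For equally well populated subspaces, the first forces all principal angles to exceed $60^\circ$ (see Section \ref{sec:two}). The least singular vector of $\bD$ is suggested there as a choice of $\bq$, without a guarantee.

Later analyses use the data points as constraint vectors. Li, Rahmani and Li \cite{LRL} rule out false connections under conditions that keep each point at least $45^\circ$ away from the sum of the other subspaces. For uniform data, this limits the intersection to about half the dimension. Rahmani \cite{R22} drops the innovation requirement and bounds the weight of the false connections, for subspaces with a common intersection and incoherent remaining parts. Neither result asserts exact clustering. The guarantees in \cite{SC,HB} for other affinity-based methods also bound the closeness of the subspaces. The algebraic method of \cite{GPCA} does not, but its cost is exponential in their number.

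Another line of work treats the problem as one of learning a mixture. Let $r$ be the rank of the data and $\theta$ the smallest cluster proportion. For arbitrary subspaces, Bakshi and Kothari \cite{BK} obtain a list of projectors with Frobenius error $O(1/\theta)$ from $O((r\log r/\theta)^{16})$ points. For arbitrarily small error they use $(r/\theta)^{O(1/\theta^2)}$ points. Anderson et al.\ \cite{ABBKS} cluster Gaussian data approximately from $r^{O(1)}\Phi(1/\theta)$ points, where $\Phi$ is triply exponential. These methods tolerate outliers and need no innovation, and \cite{ABBKS} allows any covariances. Linear or nearly linear sample sizes are known in codimension one, namely for mixed linear regression \cite{CYC,LL}. The bounds for many regressions or hyperplanes in \cite{LL,CLS,DK} involve a separation parameter and are superpolynomial in the number of components.

Several of our tools are borrowed. Optimizing the kurtosis of whitened data is classical in independent component analysis \cite{DL,FJK} and was applied to clustering in \cite{PP}. Second-order local search on the sphere was used for related problems in \cite{VX,SQW}. The fact that the fourth moment and its Hessian reveal differences between the component covariances is exploited in \cite{ABBKS}. Our last linear program is analyzed as in $\ell_1$ decoding \cite{CT} and robust subspace recovery \cite{LMTZ}.

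\subsection{Contributions}
First, for two subspaces we construct a vector $\bq$ with which the unmodified program (IP) is exact, with no condition on angles, intersection or coherency (Theorem \ref{thm:two}). Second, we cluster exactly every arrangement of subspaces allowed by the data model of \cite{RA} (Theorem \ref{thm:multi}). A subspace of dimension $r_k$ needs only $\mathrm{poly}(1/\theta)\,r_k$ random points (Corollary \ref{cor:random}). To our knowledge, no efficient method was known to achieve a linear sample size over this class of arrangements. Third, the guarantees allow unknown covariances with condition numbers below $2$, and we give evidence that this constant cannot be increased (Theorem \ref{thm:lower}).

The contribution is theoretical. The powers of $1/\theta$ are very large, since we chose them to keep the proofs short, and the data is noiseless. The conditions of \cite{RA} also cover some irregular or extremely unbalanced data sets that ours do not.

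\subsection{Notation and definitions}
The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $[n]=\{1,\dots,n\}$. All constants in $O(\cdot)$ are absolute. The condition number of a positive semidefinite matrix is the ratio of its largest and smallest \emph{non-zero} eigenvalues. The Wasserstein distance $W_2$ between two laws on $\mathbb{R}$ is the minimum of $(\E(Y-\xi)^2)^{1/2}$ over their couplings $(Y,\xi)$.

\begin{definition}
The law of a real random variable $\xi$ is admissible if $\E\xi^2=1$, $\E\xi^{2j}\le(2j-1)!!$ for all $j\geq 1$, and $\mathbb{P}(|\xi|\le t)\le t$ for all $t>0$.
\end{definition}

\section{Proposed Approach}
We adopt the model of \cite{RA}. The columns need not be normalized, and we exclude points whose label is ambiguous.

\smallskip\noindent
\textbf{Data Model 1.} The columns $\bd_i$ of $\bD\in\mathbb{R}^{M_1\times M_2}$ are divided into unknown index sets $\calL_1,\dots,\calL_N$ of sizes $n_k$. Those indexed by $\calL_k$ form the matrix $\bD_k$. They lie in an $r_k$-dimensional subspace $\calS_k$ with orthonormal basis $\bV_k$, and in no other $\calS_j$. The data spans $\calD=\sum_k\calS_k$, which has dimension $r$. For every $k$, the \emph{innovation subspace}
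\[
\calI_k=\calD\cap\Big(\sum_{j\ne k}\calS_j\Big)^{\perp}
\]
is non-zero.

\smallskip
From now on, all vectors and matrices are restricted to $\calD$. We measure how well a cluster is distributed through its one-dimensional projections, as in \cite{BM}.

\begin{definition}
Let $\bG_k$ be positive semidefinite with range $\calS_k$. The cluster $\bD_k$ is $\eps$-regular with shape $\bG_k$ if there is an admissible law $\nu_k$ with the following property. Whenever $\bc^T\bG_k\bc=1$, the empirical law of $(\bc^T\bd_i)_{i\in\calL_k}$ is within $\eps$ of $\nu_k$ in $W_2$.
\end{definition}

\begin{assumption}\label{asm}
A number $0<\theta\le\theta_0$ is given, where $\theta_0$ is a sufficiently small absolute constant. For every $k$, we have $n_k\ge\theta M_2$, and $\bD_k$ is $\theta^{140}$-regular with a shape $\bG_k$ of condition number at most $2-\theta$.
\end{assumption}

This assumption does not involve the relative position of the subspaces. The algorithms receive only $\bD$ and $\theta$. For $J\subseteq[N]$ and $B\subseteq[M_2]$, define
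\[
p_k=\frac{n_k}{M_2},\qquad \bC_k=p_k\bG_k,\qquad \bC_J=\sum_{k\in J}\bC_k,\qquad
\bS_B=\frac1{M_2}\sum_{i\in B}\bd_i\bd_i^T .
\]
We write $\bC=\bC_{[N]}$, $\bS=\bS_{[M_2]}$ and $a_k(\bc)=\bc^T\bC_k\bc$. Let $\gamma_k\in[1,3]$ be the fourth moment of $\nu_k$, and let $\beta_k=\gamma_k/p_k$.

\subsection{Innovation and kurtosis: Insight}
Suppose for the moment that the clusters are infinitely large. Normalize $\bc$ so that $\sum_ka_k(\bc)=1$. The shares $a_k(\bc)$ form a point of the probability simplex, and the fourth moment of the projected data is $\sum_k\beta_ka_k(\bc)^2$. Adding a vector of $\calI_m$ to $\bc$ changes $a_m$ and no other share. Thus, after normalization, the shares can be moved straight toward any vertex of the simplex. Since the fourth moment is strictly convex in the shares, every local maximum is a direction of innovation. The angles play no role in this argument.

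There are, however, very flat saddle points, at which several clusters share the energy. With $O(r)$ points, the sampling error can hide the way out of them. We use these saddles instead of avoiding them. At such a point, each cluster has either a large or a negligible projection, so thresholding selects a group of nearly whole clusters. It remains to ensure that the group is a proper subset. We prove that it is when the search starts from a suitable least singular vector.

\begin{remark}
The normalization matters. The appendix of \cite{RA} conjectures that, for well-distributed data, the minimizer of $\|\bc^T\bD\|_1$ over Euclidean unit vectors of $\calD$ lies in some $\calI_k$. This fails for $N=3$. Take pairwise non-parallel unit vectors $\bu_1,\bu_2,\bu_3$ in a plane, within an angle $\phi$ of each other, and orthonormal vectors $\be_1,\be_2,\be_3$ orthogonal to that plane. Let $\calS_k=\spn(\be_k,\bu_k)$, so that $\calI_k=\spn(\be_k)$. Fix the coordinates of unit-norm data in the bases $(\be_k,\bu_k)$. The cost of $\be_k$ is positive and independent of $\phi$, whereas the unit normal to $\bu_1$ in the plane has cost at most $M_2\sin\phi$.
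\end{remark}

\subsection{Direction search}
Fix the parameters
\begin{equation}\label{eq:par}
T=\theta^{-2},\quad \kappa=\theta^5,\quad \rho_1=\theta^8,\quad \delta=\theta^{16},\quad
\tau=\theta^{17},\quad \eta=\theta^{42},\quad \rho=\theta^{47},\quad \eps=\theta^{140}.
\end{equation}
The empirical fourth moment of $O(r)$ points is dominated, in some directions, by a single point. We therefore replace $x^4$ with the function $f$ defined by $f(0)=f'(0)=0$ and $f''(x)=12\min(x^2,T)$. Given a set $B$ of columns still to be examined, let
\[
\|\bc\|_B^2=\bc^T(\bS_B+\kappa\bS_{B^c})\bc,\qquad
G(\bc)=\frac1{M_2}\sum_{i\in B}f(\bc^T\bd_i),\qquad
R(\bc)=\frac{\|\bS_B\bc\|^2}{\|\bS\|}+\frac{\bc^T\bS_{B^c}\bc}{\eta}.
\]
If $\|\bc\|_B=1$, call $\bv$ \emph{tangent} at $\bc$ when it is orthogonal to $\bc$ in the inner product of $\|\cdot\|_B$. For such $\bv$ with $\|\bv\|_B\le1$, set
\[
\bc[\bv]=\sqrt{1-\|\bv\|_B^2}\;\bc+\bv,\qquad
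\psi_{\bc}(\bv)=\nabla G(\bc)^T\bv+\tfrac12\bv^T\nabla^2G(\bc)\bv-\tfrac12\|\bv\|_B^2\,\nabla G(\bc)^T\bc .
\]
The function $\psi_{\bc}$ is the quadratic model of $G(\bc[\bv])-G(\bc)$. Algorithm \ref{alg:search} maximizes it repeatedly. For $B=[M_2]$, its starting point is the least singular vector suggested in \cite{RA}.

\begin{algorithm}
\caption{Direction search on a set $B$}\label{alg:search}
\textbf{1. Initialization:} Let $\bc_0$ minimize $R(\bc)$ subject to $\|\bc\|_B=1$.

\textbf{2. Long step:} Set $\bc=\bc_0[\bv]$, where $\bv$ maximizes $\psi_{\bc_0}$ over the tangent vectors with $\|\bv\|_B\le\rho_1$.

\textbf{3. Short steps:} Let $\bv$ maximize $\psi_{\bc}$ over the tangent vectors with $\|\bv\|_B\le\rho$. If $\psi_{\bc}(\bv)>\eta\rho^2$, replace $\bc$ with $\bc[\bv]$ and repeat this step.

\textbf{Output:} The direction $\bc$ and the set $X=\{i\in[M_2]:|\bc^T\bd_i|>\tau\}$.
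\end{algorithm}

\begin{definition}
A set $X$ \emph{marks} $J\subseteq[N]$ if $|\calL_k\setminus X|\le\delta n_k$ for $k\in J$ and $|\calL_k\cap X|\le\theta\eps^2n_k$ for $k\notin J$. A set $B$ \emph{isolates} $K\subseteq[N]$ if $|\calL_k\setminus B|\le\eps^2n_k$ for $k\in K$ and $|\calL_k\cap B|\le\delta n_k$ for $k\notin K$. A group $K$ is \emph{heavy} if $\|\bC_K\|\ge\theta\|\bC\|/2$.
\end{definition}

\begin{lemma}\label{lem:search}
Suppose that Data Model 1 and Assumption \ref{asm} hold and that $B$ isolates a non-empty group $K$. Then Algorithm \ref{alg:search} stops after $\theta^{-O(1)}$ steps, and its output $X$ marks a non-empty group $J\subseteq K$ with
\[
\bc^T\bC_J\bc=1+O(\eta),\qquad \bc^T\bC_{J^c}\bc=O(\eta/\kappa).
\]
If $K$ is heavy and $|K|\ge2$, then $J\ne K$.
\end{lemma}

The complement of a union of marking sets is again a valid input. Consequently, the errors do not grow when the search is repeated on the same data.

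\subsection{Two subspaces: Performance guarantees}\label{sec:two}

\begin{theorem}\label{thm:two}
Suppose that Data Model 1 with $N=2$ and Assumption \ref{asm} hold. Run Algorithm \ref{alg:search} on $[M_2]$, and then on the complement of the set it returns. Of the two outputs $(\bc,X)$, keep the one with the smaller $\|\bS_X\|$, and let $\bq=\bS\bc/\|\bS\bc\|$. Then there is $m\in\{1,2\}$ such that every optimal point of (IP) lies in $\calI_m$. The columns not orthogonal to such a point span $\calS_m$, so the data is clustered exactly.
\end{theorem}

We compare the hypotheses with those of \cite[Theorem 2]{RA}.

\smallskip\noindent
1. \textit{The subspaces can be arbitrarily close.}\\
Let $\calP_k=\min\{\|\bu^T\bD_k\|_1:\bu\in\calS_k,\|\bu\|=1\}$ be the permeance statistic \cite{LMTZ}. The first condition of \cite{RA} implies $\calP_1>2\|\bV_1^T\bV_2\|\,\|\bm\alpha\|$. Here $\bm\alpha=\sum_{i\in\calL_2}\sgn(\bc_2^T\bd_i)\bd_i$ for a certain non-zero $\bc_2\in\calI_2$. If $\bu$ is the normalized projection of $\bc_2$ on $\calS_2$, then
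\[
\|\bm\alpha\|\ge\bu^T\bm\alpha=\|\bu^T\bD_2\|_1\ge\calP_2 .
\]
Hence, when $\calP_1=\calP_2$, the condition requires $\|\bV_1^T\bV_2\|<1/2$, however many points are available.\footnote{Lemma 3 of \cite{RA} uses a bound of order $\sqrt{n_2}$ on $\|\bm\alpha\|$. Its proof treats the signs as fixed coefficients, although they depend on the points. For uniform data with $n_2\gg r_2$, the displayed inequality shows that $\|\bm\alpha\|$ has order at least $n_2/\sqrt{r_2}$.} Theorem \ref{thm:two} permits subspaces that share all but one dimension and differ there by any positive angle.

\smallskip\noindent
2. \textit{No side information is needed.}\\
The second condition of \cite{RA} asks for $\bq$ to be coherent with the innovation subspace. Here $\bq$ is computed from the data.

\smallskip\noindent
3. \textit{Random data is regular.}\\
This is the content of the next lemma. Estimates of this kind are known in much greater generality \cite{BM}, and we include a short proof for completeness.

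\begin{lemma}\label{lem:random}
Let the columns of $\bD_k$ be independent copies of $\bG_k^{1/2}\bV_k\bz$, where $\bz\in\mathbb{R}^{r_k}$ is standard Gaussian or uniform on the sphere of radius $\sqrt{r_k}$. There is an absolute constant $A$ such that, for all $\eps\in(0,1)$ and $t>0$, if $n_k\ge A\eps^{-5}(r_k+t)$, then $\bD_k$ is $\eps$-regular with shape $\bG_k$ with probability at least $1-e^{-t}$.
\end{lemma}

The random model of \cite{RA}, in which the points are uniform on the unit sphere of $\calS_k$, corresponds to $\bG_k=\bV_k\bV_k^T/r_k$. Its condition number is $1$.

\subsection{Multiple subspaces}
With more than two subspaces, Algorithm \ref{alg:multi} refines the groups until one of them is a single cluster. It then solves (IP) on the selected columns $X$, with the search domain restricted by a subspace $\calQ$:
\begin{equation}\label{eq:rip}
\min_{\bc}\ \sum_{i\in X}|\bc^T\bd_i|\quad\text{s.t.}\quad \bc\in\calQ\oplus\spn(\bq),\quad \bc^T\bq=1 .
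\end{equation}
This time, the solution is a direction of innovation of the remaining subspaces over the identified one.

\begin{algorithm}
\caption{Innovation pursuit for multiple subspaces}\label{alg:multi}
\textbf{Subroutine Cover:} Given a list of index sets, let $B$ consist of the indices in none of them. While $|B|\ge\theta M_2/2$, run Algorithm \ref{alg:search} on $B$, append its output set to the list, and update $B$.

\smallskip
\textbf{1. Grouping:} Apply Cover to the empty list.

\textbf{2. Refinement:} Make $\lceil1/\theta\rceil$ passes. In each pass, take in turn the sets that were listed when the pass began. Delete the current set from the list and apply Cover.

\textbf{3. Selection:} Let $X$ be the listed set with the largest $\|\bS_X\|$. Let $\calQ$ be spanned by the eigenvectors of $\bS_X$ with eigenvalues at least $\|\bS_X\|/4$. If $\calQ=\calD$, output all remaining points as one cluster and stop.

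\textbf{4. Identification:} Draw $\bq$ uniformly from the unit sphere of $\calD\cap\calQ^\perp$ and let $\bc^*$ solve \eqref{eq:rip}. Output the cluster $\{i:\bd_i^T\bc^*=0\}$.

\textbf{5. Removal:} Delete this cluster, update $\bD$, $\calD$ and $M_2$, and return to Step 1.
\end{algorithm}

\begin{theorem}\label{thm:multi}
Suppose that Data Model 1 and Assumption \ref{asm} hold, with any $N$. Each time Step 4 is reached, the program \eqref{eq:rip} has a unique optimal point, and this point is orthogonal to one of the remaining subspaces. With probability one over the constraint vectors, Algorithm \ref{alg:multi} outputs exactly $\calL_1,\dots,\calL_N$, in some order.
\end{theorem}

A point drawn as in Lemma \ref{lem:random} almost surely avoids any given proper subspace of $\calS_k$. A union bound therefore gives the following.

\begin{corollary}\label{cor:random}
Let $\calS_1,\dots,\calS_N$ be any subspaces, none contained in the sum of the others, and let $0<\theta\le\theta_0$. Draw the clusters as in Lemma \ref{lem:random}, with shapes of condition number at most $2-\theta$. If
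\[
n_k\ge\theta M_2\qquad\text{and}\qquad n_k\ge A\theta^{-700}(r_k+t)\qquad\text{for all }k,
\]
then Algorithm \ref{alg:multi} recovers $N$, all the labels and all the subspaces with probability at least $1-Ne^{-t}$.
\end{corollary}

For clusters of equal size in the model of \cite{RA}, it thus suffices to have $N^{O(1)}\max_kr_k$ points per cluster. The dependence on the dimension is optimal, since $r_k$ points are needed to span $\calS_k$.

\subsection{Computational complexity}
Assume that the data is expressed in an orthonormal basis of $\calD$. Each step of Algorithm \ref{alg:search} forms a few $r\times r$ matrices in $O(r^2M_2)$ operations. It then solves a generalized eigenvalue problem or a trust-region subproblem, and the latter reduces to an eigendecomposition and a scalar equation \cite{MS}. As usual, we count these as exact operations of cost $O(r^3)$. Each pass calls Algorithm \ref{alg:search} at most $N\le1/\theta$ times. Algorithm \ref{alg:multi} therefore takes $\theta^{-O(1)}r^2M_2$ operations, in addition to $N-1$ linear programs no larger than (IP). The added cost is linear in the number of points and does not depend on the angles.

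\section{Ill-Conditioned Clusters}
The bound $2-\theta$ in Assumption \ref{asm} is needed only to show that the search splits a heavy group. The following example indicates that it is a real threshold.

Let $r\ge3$, and let $\bU=[\bu_1\ \bu_2]$ be a uniformly random $r\times2$ matrix with orthonormal columns. Under $\mathbb{P}_1$, given $\bU$, the columns of $\bD$ are drawn independently from the equal mixture of the two centered Gaussians with covariances
\[
\bI\pm(\bu_1\bu_1^T-\bu_2\bu_2^T).
\]
The data lies in two hyperplanes, and both shapes have condition number exactly $2$. By Lemma \ref{lem:random}, all our other hypotheses hold with high probability once $M_2$ is a large constant multiple of $r$. Under $\mathbb{P}_0$, the columns are independent standard Gaussian vectors.

\begin{theorem}\label{thm:lower}
If $32M_2L^2\le r^2$, then every polynomial $h$ of degree at most $L$ in the entries of $\bD$ satisfies
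\[
(\E_1h-\E_0h)^2\le\frac{32M_2L^2}{r^2}\operatorname{Var}_0(h).
\]
\end{theorem}

For $M_2\ge2r$, exact clustering would distinguish the two laws, because under $\mathbb{P}_0$ two hyperplanes cannot contain the data. Yet polynomials of polylogarithmic degree cannot separate the laws until $M_2$ is nearly $r^2$. The construction adapts the hidden-direction method of \cite{DKS} to the low-degree framework \cite{KWB}, and similar quadratic barriers appear in \cite{MW,DDW}. Theorem \ref{thm:lower} is not a lower bound against all efficient algorithms. Lattice methods, for example, overcome such barriers in some noiseless problems \cite{ZSWB}.

\section*{Appendix}
We use $\theta\le\theta_0$ without comment to absorb absolute constants into positive powers of $\theta$. The definition of $f$ gives
\begin{equation}\label{eq:f}
0\le f(x)\le\min(x^4,6Tx^2),\qquad |f'(x)|\le12T|x|,\qquad f(sx)\ge s^4f(x)\quad(0\le s\le1).
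\end{equation}
The last inequality follows by comparing second derivatives in $x$. In addition, $f(x)=x^4$ for $x^2\le T$, and $f''$ is $24\sqrt T$-Lipschitz with values in $[0,12T]$.

\begin{lemma}\label{lem:reg}
Under Assumption \ref{asm}, fix $k$ and $\bc$. Put $\sigma^2=\bc^T\bG_k\bc$ and $y_i=\bc^T\bd_i$, let $\xi\sim\nu_k$, and let $\langle\cdot\rangle$ denote the average over $i\in\calL_k$.
\begin{itemize}
\item[(a)] $\langle y_i^2\rangle=(1+O(\eps))\sigma^2$ and $\langle|y_i|\rangle=(1+O(\eps))\sigma\E|\xi|$, where $3^{-1/2}\le\E|\xi|\le1$.
\item[(b)] Any set of at most $sn_k$ indices contributes $O(\eps^2+\sqrt s)\sigma^2$ to $\langle y_i^2\rangle$.
\item[(c)] If $\sigma>0$, the fraction of indices with $|y_i|\le s\sigma$ is at most $2s+\eps^2/s^2$.
\item[(d)] The indices with $y_i^2>\sigma^2/\theta$ contribute at most $5\eps^2\sigma^2$ to $\langle y_i^2\rangle$.
\item[(e)] If $\sigma^2\le2/\theta$, then $\langle f(y_i)\rangle=\gamma_k\sigma^4+O(T\eps\sigma^2)$.
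\end{itemize}
\end{lemma}

\begin{proof}
If $\sigma=0$, all $y_i$ vanish. Otherwise, let $Y=y_i/\sigma$ for a uniform $i\in\calL_k$, and couple it with $\xi$ so that $\E(Y-\xi)^2\le\eps^2$. Part (a) follows from the triangle inequality and from $1=\E\xi^2\le(\E|\xi|)^{2/3}(\E\xi^4)^{1/3}$. For (b), use $Y^2\le2(Y-\xi)^2+2\xi^2$ and the Cauchy--Schwarz inequality. For (c), note that $|Y|\le s$ implies $|\xi|\le2s$ or $|Y-\xi|\ge s$.

Markov's inequality with a fixed high moment gives $\E\,\xi^4\mathbf{1}\{\xi^2>1/(4\theta)\}\le\eps^2/4$. If $Y^2>1/\theta$, then either $Y^2\le4(Y-\xi)^2$, or $Y^2\le4\xi^2$ and $\xi^2>1/(4\theta)$. This proves (d). Finally, \eqref{eq:f} gives $|\E f(\sigma Y)-\E f(\sigma\xi)|=O(T\eps\sigma^2)$. Since $T/\sigma^2\ge1/(2\theta)$, the same tail bound gives $0\le\gamma_k\sigma^4-\E f(\sigma\xi)\le\eps^2\sigma^4$. This proves (e).
\end{proof}

By (a) and (b), if $X$ marks $J$, then
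\begin{equation}\label{eq:mark}
\|\bS_X-\bC_J\|\le O(\theta^8)\|\bC_J\|+O(\eps)\|\bC\|.
\end{equation}

\medskip\noindent
\textbf{Proof of Lemma \ref{lem:search}}\\
Let $a_0(\bc)$ and $\ell(\bc)$ be the contributions of the clusters outside $K$ to $\|\bc\|_B^2$ and to $G(\bc)$, respectively. Define
\[
F(\bc)=\sum_{k\in K}\beta_ka_k(\bc)^2,\qquad \omega=\sum_{k\in K}\frac1{\beta_k}\le1 .
\]
Since $\sqrt\delta=\theta^3\kappa$, Lemma \ref{lem:reg}(a),(b) gives, for every $\bc$,
\begin{equation}\label{eq:norm}
\|\bc\|_B^2=(1+O(\eps))\,\bc^T\bC_K\bc+a_0(\bc),\qquad
\frac\kappa2\,\bc^T\bC_{K^c}\bc\le a_0(\bc)\le2\kappa\,\bc^T\bC_{K^c}\bc .
\end{equation}
In particular, $\bc^T\bC\bc\le2\|\bc\|_B^2/\kappa$. If $\|\bc\|_B=1$, then $\bc^T\bG_k\bc\le2/\theta$ for $k\in K$. Parts (b) and (e), together with $f(x)\le6Tx^2$, then give
\begin{equation}\label{eq:G}
G(\bc)=F(\bc)+\ell(\bc)+O(T\eps),\qquad
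0\le\ell(\bc)\le O(T\sqrt\delta/\kappa)\,a_0(\bc)=O(\theta)\,a_0(\bc).
\end{equation}

\smallskip\noindent
\textit{1. Accuracy of the quadratic model.}
Let $\|\bc\|_B=1$, let $\varrho\in\{\rho_1,\rho\}$, and let $\bv$ be tangent with $\|\bv\|_B\le\varrho$. We claim that
\begin{equation}\label{eq:taylor}
|G(\bc[\bv])-G(\bc)-\psi_{\bc}(\bv)|=O(\theta^{-9/2}\varrho^3).
\end{equation}
Put $\bw=\bc[\bv]-\bc$ and $y_i=\bw^T\bd_i$. Then $\|\bw\|_B\le2\varrho$, and $\sigma_k^2:=\bw^T\bG_k\bw\le8\varrho^2\theta^{-6}$ for every $k$. The remainder in the second-order expansion of $f$ at $\bc^T\bd_i$ is at most $\min(4\sqrt T|y_i|^3,6Ty_i^2)$.

The indices $i\in\calL_k$ with $y_i^2\le\sigma_k^2/\theta$ have $|y_i|\le3\varrho\theta^{-7/2}$. Over all $k$, they contribute at most $12\sqrt T\varrho\theta^{-7/2}\bw^T\bS_B\bw=O(\theta^{-9/2}\varrho^3)$ to the remainder of $G$. By Lemma \ref{lem:reg}(d), the other indices contribute $O(T\eps^2\bw^T\bC\bw)=O(\varrho^3)$.

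Next, $\bw=\bv-(\|\bv\|_B^2/2+O(\varrho^4))\bc$. The gradient and Hessian of $G$ at $\bc$ have norms at most $12T$ relative to $\|\cdot\|_B$. Hence $\nabla G^T\bw+\frac12\bw^T\nabla^2G\,\bw=\psi_{\bc}(\bv)+O(T\varrho^3)$, which proves \eqref{eq:taylor}.

For $\varrho=\rho$, the error in \eqref{eq:taylor} is at most $\eta\rho^2/2$. Each short step therefore increases $G$ by at least $\eta\rho^2/2$. Since $0\le G\le6T$ on the unit sphere, there are $\theta^{-O(1)}$ steps.

From now on, $\bc$ denotes the output and $g=G(\bc)$. Any unit vector within distance $\varrho$ of a unit vector $\bx$ has the form $\bx[\bv]$ with $\|\bv\|_B\le\varrho$. Thus, the stopping rule and the long step give, for $\|\bc'\|_B=1$,
\begin{align}
G(\bc')&\le g+2\eta\rho^2 &&\text{if }\|\bc'-\bc\|_B\le\rho,\label{eq:local}\\
G(\bc')&\le g+O(\theta^{39/2}) &&\text{if }\|\bc'-\bc_0\|_B\le\rho_1.\label{eq:long}
\end{align}
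We will also use the fact that normalizing a vector at most doubles its distance from a unit vector.

\smallskip\noindent
\textit{2. The starting point.}
Let $m\in K$ and $\be\in\calI_m$ with $\|\be\|_B=1$. The vector $\be$ is orthogonal to every point outside $\calL_m$, so $a_m(\be)=1+O(\eps)$ and $\be^T\bS_{B^c}\be=O(\eps)$. Also, $\|\bS_B\be\|^2\le\|\bS\|\,\be^T\bS_B\be\le\|\bS\|$. Hence $R(\bc_0)\le R(\be)\le2$, and $\bc_0^T\bS_{B^c}\bc_0\le2\eta$. Lemma \ref{lem:reg}(a),(b) gives $\bS_{B^c}\succeq\bC_{K^c}/2$. It follows that
\begin{equation}\label{eq:start}
\bc_0^T\bC_{K^c}\bc_0=O(\eta),\qquad \bc_0^T\bC_K\bc_0=1+O(\eta).
\end{equation}
By the Cauchy--Schwarz inequality, $F(\bc_0)\ge(\bc_0^T\bC_K\bc_0)^2/\omega\ge1-O(\eta)$. Thus $g\ge1/2$, by \eqref{eq:G} and \eqref{eq:long}.

The matrix $\bS_B-\bC_K$ is the sum of two symmetric matrices. In the semidefinite order, one lies between $\pm O(\eps)\bC_K$ and the other between $0$ and $2\bC_{K^c}$. Therefore, for every $\bx$,
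\[
\|(\bS_B-\bC_K)\bx\|\le\|\bC\|^{1/2}\Big(O(\eps)\sqrt{\bx^T\bC_K\bx}+2\sqrt{\bx^T\bC_{K^c}\bx}\Big).
\]
This is $O(\sqrt{\eta\|\bC\|})$ for $\bx=\bc_0$ and for $\bx=\be$. The inequality $R(\bc_0)\le R(\be)$ also gives $\|\bS_B\bc_0\|^2\le\|\bS_B\be\|^2+O(\eps/\eta)\|\bC\|$. Since $\|\bC_K\be\|^2=\|\bC_m\be\|^2\le\|\bC_m\|a_m(\be)$, we conclude that
\begin{equation}\label{eq:small}
\|\bC_K\bc_0\|\le\|\bC_m\|^{1/2}+O\big(\sqrt{\eta\|\bC\|}\big)\qquad\text{for every }m\in K.
\end{equation}

\smallskip\noindent
\textit{3. The output marks a group.}
Write $a_k=a_k(\bc)$, $a_0=a_0(\bc)$ and $b_k=\beta_ka_k$, and put $u=\rho^2/16$. Fix $m\in K$, and choose $\be\in\calI_m$ with $a_m(\be)=1$ and $\bc^T\bC_m\be\ge0$. There is $s\in[0,\sqrt u]$ such that $\bx=\bc+s\be$ satisfies $a_m(\bx)=a_m+u$. The vectors $\bx$ and $\bc$ have the same inner products with every point outside $\calL_m$. Hence
\[
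F(\bx)\ge F(\bc)+2b_mu,\qquad \ell(\bx)=\ell(\bc),\qquad \|\bx\|_B^2=1+u+O(\eps)\ge1 .
\]
Since $\|s\be\|_B\le\rho/2$, the vector $\bc'=\bx/\|\bx\|_B$ is within $\rho$ of $\bc$. By \eqref{eq:f}, \eqref{eq:G} and \eqref{eq:local},
\[
\frac{g+2b_mu}{\|\bx\|_B^4}-O(T\eps)\le G(\bc')\le g+2\eta\rho^2 .
\]
Thus $2b_mu\le2gu+O(\eta\rho^2+Tu^2+T\eps)$. By \eqref{eq:par}, this means that $b_m\le g+O(\eta)$.

Let $\bar g=\max(g,\max_{k\in K}b_k)$, so that $\bar g=g+O(\eta)$. By \eqref{eq:norm} and \eqref{eq:G},
\[
\sum_{k\in K}a_k+a_0=1+O(\eps),\qquad g\le\sum_{k\in K}a_kb_k+O(\theta)a_0+O(T\eps).
\]
Multiplying the first relation by $\bar g\ge1/2$ and using the second, we obtain
\begin{equation}\label{eq:dich}
\sum_{k\in K}a_k(\bar g-b_k)+\tfrac14a_0=O(\eta).
\end{equation}
Every term on the left is non-negative. Define $J=\{k\in K:b_k\ge\bar g/2\}$. Then $\sum_{k\in K\setminus J}a_k+a_0=O(\eta)$. With \eqref{eq:norm}, this proves the two estimates in the lemma and shows that $J$ is non-empty.

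Let $\sigma_k^2=\bc^T\bG_k\bc$. For $k\in J$, we have $\sigma_k^2=b_k/\gamma_k\ge1/12$. Lemma \ref{lem:reg}(c) with $s=4\tau$ shows that $X$ misses at most a fraction $8\tau+\eps^2/\tau^2\le\delta$ of $\calL_k$. For $k\notin J$, we have $\sigma_k^2=O(\eta/(\kappa\theta))=O(\theta^2\tau^2)$. Lemma \ref{lem:reg}(d) shows that $X$ contains at most a fraction $5\eps^2\sigma_k^2/\tau^2\le\theta\eps^2$ of $\calL_k$. Hence $X$ marks $J$.

\smallskip\noindent
\textit{4. A heavy group is split.}
Let $K$ be heavy with $|K|\ge2$, and suppose that $J=K$. Then $b_k\ge1/4$ for all $k\in K$. Dividing the $k$-th term of \eqref{eq:dich} by $b_k$ gives $\sum_{k\in K}(\bar g/\beta_k-a_k)=O(\eta)$, and so
\begin{equation}\label{eq:flat}
\omega g\le1+O(\eta).
\end{equation}
We will find a vector near $\bc_0$ that contradicts this bound.

For $k\in K$, let $\pi_k=1/(\omega\beta_k)$ and $\bL_k=\bC_k/\pi_k$. The weights $\pi_k$ sum to one, each is at least $\theta/3$, and $\bC_K=\sum_{k\in K}\pi_k\bL_k$. For every $\bx$,
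\begin{equation}\label{eq:var}
\omega F(\bx)=\sum_{k\in K}\pi_k(\bx^T\bL_k\bx)^2
=(\bx^T\bC_K\bx)^2+\sum_{k\in K}\pi_k\big(\bx^T(\bL_k-\bC_K)\bx\big)^2 .
\end{equation}
Choose $j\in K$ for which the smallest non-zero eigenvalue of $\bL_j$ is largest, and call that eigenvalue $\lambda$. By Assumption \ref{asm}, $\|\bL_k\|\le(2-\theta)\lambda$ for all $k\in K$. Hence $\|\bC_K\|\le2\lambda$, and $\|\bC\|\le4\lambda/\theta$ because $K$ is heavy. Since $|K|\ge2$, some $m\in K$ has $\pi_m\le1/2$, and then $\|\bC_m\|\le(1-\theta/2)\lambda$. By \eqref{eq:small},
\begin{equation}\label{eq:gap}
\|\bC_K\bc_0\|\le(1-\theta/5)\sqrt\lambda .
\end{equation}

Put $\bDel=\bL_j-\bC_K$. We claim that some $\bx$ satisfies
\begin{equation}\label{eq:x}
\|\bx-\bc_0\|_B\le\rho_1/2,\qquad |\bx^T\bDel\bx|\ge\theta^9/24,\qquad a_0(\bx)=O(\theta^{20}).
\end{equation}
If $|\bc_0^T\bDel\bc_0|\ge\theta/10$, take $\bx=\bc_0$. Otherwise, \eqref{eq:start} gives $\bc_0^T\bL_j\bc_0\ge1-\theta/9$. As $\bL_j^2\succeq\lambda\bL_j$, it follows that $\|\bL_j\bc_0\|\ge(1-\theta/9)\sqrt\lambda$. Together with \eqref{eq:gap}, this yields $\|\bDel\bc_0\|\ge\theta\sqrt\lambda/12$. Let
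\[
\bv=\frac{\bDel\bc_0}{\sqrt\lambda\,\|\bDel\bc_0\|},\qquad \bx_\pm=\bc_0\pm\frac{\rho_1}4\bv .
\]
Then $\bv^T\bC_K\bv\le2$ and $a_0(\bv)\le2\kappa\|\bC\|/\lambda\le8\theta^4$, so $\|\bv\|_B\le2$. Moreover,
\[
a_0(\bx_\pm)\le2a_0(\bc_0)+\rho_1^2a_0(\bv)=O(\theta^{20}),\qquad
\bx_+^T\bDel\bx_+-\bx_-^T\bDel\bx_-=\rho_1\bv^T\bDel\bc_0\ge\theta^9/12 .
\]
Thus one of $\bx_\pm$ satisfies \eqref{eq:x}.

Let $\bc'=\bx/\|\bx\|_B$. It is within $\rho_1$ of $\bc_0$, and $\bc'^T\bC_K\bc'\ge1-O(\theta^{20})$ by \eqref{eq:norm}. Keeping only the term $k=j$ of the last sum in \eqref{eq:var} gives
\[
\omega F(\bc')\ge1-O(\theta^{20})+\theta^{19}/2000 .
\]
By \eqref{eq:G}, \eqref{eq:long} and $\omega\le1$, we obtain $\omega g\ge1+\theta^{19}/2000-O(\theta^{39/2})$. This contradicts \eqref{eq:flat}. \hfill$\square$

\medskip\noindent
\textbf{Proof of Theorem \ref{thm:two}}\\
The set $[M_2]$ isolates the heavy group $\{1,2\}$. By Lemma \ref{lem:search}, the first output marks one cluster. Its complement isolates the other cluster, which the second output then marks. Number the clusters so that the retained output marks $\{2\}$. By \eqref{eq:mark} and Lemma \ref{lem:search},
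\[
\|\bC_2\|\le2\|\bC_1\|,\qquad a_2(\bc)=1+O(\eta),\qquad a_1(\bc)=O(\theta^{37}).
\]
Scaling $\bq$ only scales the optimal points, so we take $\bq=\bS\bc=\bq_1+\bq_2$, where $\bq_k=\bS_{\calL_k}\bc\in\calS_k$. Put $\varphi_k(\bx)=\|\bx^T\bD_k\|_1/M_2$. By Lemma \ref{lem:reg}(a), there are $\mu_k\in[\sqrt{\theta/3},1]$ such that, for all $\bx$,
\begin{equation}\label{eq:l1}
\varphi_k(\bx)=(1+O(\eps))\mu_k\sqrt{a_k(\bx)},\qquad
|\bx^T\bq_k|\le(1+O(\eps))\sqrt{a_k(\bx)a_k(\bc)} .
\end{equation}

Let $\bx$ be optimal for (IP), and let $\zeta=\varphi_1(\bx)+\varphi_2(\bx)$. Comparison with the feasible point $\bc/(\bc^T\bq)$ gives $\zeta\le\mu_2(1+O(\theta^{18}))$. Hence $a_2(\bx)\le1+O(\theta^{18})$ and $a_1(\bx)=O(1/\theta)$. It follows that $\bx^T\bq_1=O(\theta^{18})$, and so $\bx^T\bq_2=1+O(\theta^{18})$. By \eqref{eq:l1}, each of $a_2(\bx)$, $\varphi_2(\bx)/\mu_2$ and $\zeta/\mu_2$ is then also $1+O(\theta^{18})$.

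The optimality conditions provide subgradients $\bz_k\in\calS_k$ of $\varphi_k$ at $\bx$ with $\bz_1+\bz_2=\zeta\bq$. They satisfy $\bx^T\bz_k=\varphi_k(\bx)$ and $|\bw^T\bz_k|\le\varphi_k(\bw)$ for all $\bw$. Equip $\calS_2$ with the Hilbert norm $\sqrt{a_2}$. The linear functionals $\bq_2$ and $\bz_2/\mu_2$ have norms at most $1+O(\eta)$. Both take the value $1+O(\theta^{18})$ at the normalized projection of $\bx$ on $\calS_2$. By the parallelogram identity, their difference has norm $O(\theta^9)$. Therefore
\begin{equation}\label{eq:close}
|\bw^T(\zeta\bq_2-\bz_2)|\le O(\theta^9)\sqrt{a_2(\bw)}\qquad\text{for all }\bw .
\end{equation}

Let $\calS'$ be the orthogonal complement of $\calS_1\cap\calS_2$ in $\calS_2$. The space $\calD$ is the direct sum of $\calS_1$ and $\calS'$. Hence there is $\bh\in\calD$ that is orthogonal to $\calS'$ and has the same projection on $\calS_1$ as $\bx$. Its projection on $\calS_2$ equals the projection of $\bx$ on $\calS_1\cap\calS_2$. Thus
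\[
a_2(\bh)\le\|\bC_2\|\,\|\bV_1^T\bx\|^2\le2\|\bC_1\|\,\|\bV_1^T\bx\|^2\le4a_1(\bx).
\]
By \eqref{eq:l1} and \eqref{eq:close},
\[
\varphi_1(\bx)=\bh^T\bz_1=\zeta\,\bx^T\bq_1+\bh^T(\zeta\bq_2-\bz_2)\le O(\theta^9)\sqrt{a_1(\bx)} .
\]
On the other hand, $\varphi_1(\bx)\ge\frac12\sqrt{\theta\,a_1(\bx)}$. Hence $a_1(\bx)=0$, that is, $\bx\in\calI_2$.

By Lemma \ref{lem:reg}(c), at most $3\sqrt\eps\,n_2$ columns of $\bD_2$ are orthogonal to $\bx$. By (a) and (b), no non-zero vector of $\calS_2$ is orthogonal to all the other columns of $\bD_2$. These columns therefore span $\calS_2$, and $\calL_2$ consists of the points lying in their span. \hfill$\square$

\medskip\noindent
\textbf{Proof of Lemma \ref{lem:random}}\\
Write $n=n_k$ and $d=r_k$. If $\bc^T\bG_k\bc=1$, then $\bc^T\bd_i=\bu^T\bz_i$ for the unit vector $\bu=\bV_k^T\bG_k^{1/2}\bc$. The law $\nu$ of $\xi=\bu^T\bz$ does not depend on $\bu$.

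The standard Gaussian law is admissible. In the spherical case, the even moments are at most the Gaussian ones, by polar decomposition and Jensen's inequality. For $s<1$, the probability $\mathbb{P}(|\xi|\le s)$ is zero if $d=1$ and equals $\frac2\pi\arcsin(s/\sqrt2)\le s$ if $d=2$. If $d\ge3$, the density is at most $\Gamma(d/2)/(\sqrt{\pi d}\,\Gamma(\frac{d-1}2))\le(2\pi)^{-1/2}$. Hence $\nu$ is admissible, and in particular subgaussian.

Choose $H=O(\sqrt{\log(2/\eps)})$, with $H\ge1$, such that $\E(|\xi|-H)_+^2\le\eps^2/128$. Fix $\bu$. By Bernstein's inequality and the Dvoretzky--Kiefer--Wolfowitz inequality, the following two statements hold except with probability $4\exp(-c_1n\eps^4/H^4)$, where $c_1>0$ is absolute. The empirical mean of $(|\bu^T\bz_i|-H)_+^2$ is at most $\eps^2/64$. The empirical and true distribution functions differ by at most $\eps^2/(256H^2)$.

On this event, clipping to $[-H,H]$ moves each of the two laws by at most $\eps/8$ in $W_2$. For laws on $[-H,H]$, the quantile coupling bounds $W_2^2$ by $4H^2$ times the largest difference of their distribution functions. The empirical law is thus within $3\eps/8$ of $\nu$.

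For $A$ large enough, this holds with probability at least $1-e^{-t}$ at all points of an $(\eps/8)$-net of the unit sphere of size at most $(24/\eps)^d$. The matrix $n^{-1/2}[\bz_1\cdots\bz_n]$ then has norm at most $(1+3\eps/8)/(1-\eps/8)\le2$. Passing from any unit vector to the nearest point of the net therefore moves the empirical law by at most $\eps/4$. \hfill$\square$

\medskip\noindent
\textbf{Proof of Theorem \ref{thm:multi}}\\
Removing a whole cluster preserves Data Model 1 and Assumption \ref{asm}. It is therefore enough to analyze one round of Steps 1--4.

We claim that the listed sets always mark pairwise disjoint non-empty groups. Suppose this holds, and let $K$ consist of the clusters in none of the groups. There are at most $N\le1/\theta$ listed sets, so the uncovered set $B$ isolates $K$. If $K$ is empty, then $|B|\le\delta M_2$ and Cover stops. Otherwise, $|B|\ge(1-\eps^2)\theta M_2$, and Lemma \ref{lem:search} supplies a set marking a non-empty subset of $K$. This proves the claim. It also shows that the groups partition $[N]$ whenever Cover ends.

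In Step 2, deleting the set that marks a group $J$ and applying Cover replaces $J$ with a partition of $J$. If $J$ is heavy and $|J|\ge2$, this partition has at least two parts, by Lemma \ref{lem:search}. Any superset of a heavy group is heavy. By induction, after $s$ passes each heavy group has at most $\max(1,N-s)$ elements. At the end of Step 2, all heavy groups are single clusters.

Some group $J$ has $\|\bC_J\|\ge\|\bC\|/N\ge\theta\|\bC\|$. By \eqref{eq:mark}, the set $X$ selected in Step 3 marks a heavy group, which we write as $\{m\}$. Applying \eqref{eq:mark} again gives $\|\bS_X-\bC_m\|=O(\theta^8)\|\bC_m\|$. The non-zero eigenvalues of $\bC_m$ are at least $\|\bC_m\|/2$. By Weyl's inequality, $\dim\calQ=r_m$. In addition,
\begin{equation}\label{eq:Q}
\bw^T\bC_m\bw\ge\tfrac15\|\bC_m\|\,\|\bw\|^2\ge\tfrac{\theta}{10}\|\bC\|\,\|\bw\|^2\qquad(\bw\in\calQ).
\end{equation}
Under Data Model 1, $r_m=r$ exactly when $N=1$. Hence the stopping rule is correct.

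Suppose that $N\ge2$. By \eqref{eq:Q} and a dimension count, $\calD$ is the direct sum of $\calQ$ and $\calD\cap\calS_m^\perp$. The feasible set of \eqref{eq:rip} is $\bq+\calQ$, so it contains exactly one vector $\bc^*$ orthogonal to $\calS_m$. For non-zero $\bw\in\calQ$, the cost of $\bc^*+\bw$ exceeds that of $\bc^*$ by at least
\[
\sum_{i\in X\cap\calL_m}|\bw^T\bd_i|-\sum_{i\in X\setminus\calL_m}|\bw^T\bd_i| .
\]
By Lemma \ref{lem:reg}(c), at least $n_m/2$ terms of the first sum are at least $\frac18\sqrt{\bw^T\bG_m\bw}$. By \eqref{eq:Q}, that sum is at least
\[
\frac{M_2}{16}\sqrt{p_m\,\bw^T\bC_m\bw}\ge\frac{\theta M_2}{60}\|\bC\|^{1/2}\|\bw\| .
\]
The second sum has at most $\eps^2M_2$ terms, so it is at most $2\eps M_2\|\bC\|^{1/2}\|\bw\|$ by the Cauchy--Schwarz inequality. Hence $\bc^*$ is the unique optimal point.

Finally, $\bq\mapsto\bc^*$ is the restriction of a linear bijection from $\calD\cap\calQ^\perp$ onto $\calD\cap\calS_m^\perp$. If $i\notin\calL_m$, then $\bd_i\notin\calS_m$, so $\bd_i^T\bc^*$ is a non-zero linear function of $\bq$. It vanishes with probability zero. Thus Step 4 outputs exactly $\calL_m$. \hfill$\square$

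\medskip\noindent
\textbf{Proof of Theorem \ref{thm:lower}}\\
Let $h_\alpha$ be the orthonormal Hermite polynomials on $\mathbb{R}^r$, so that $\exp(\bt^T\bd-\|\bt\|^2/2)=\sum_\alpha h_\alpha(\bd)\,\bt^\alpha/\sqrt{\alpha!}$. Given $\bU$, the expectation of the left side under the mixture is
\[
\cosh\Big(\tfrac12\big((\bu_1^T\bt)^2-(\bu_2^T\bt)^2\big)\Big)=\sum_{j\ge0}\frac{\langle\mathsf{H}_j(\bU),\bt^{\otimes j}\rangle}{\sqrt{j!}} .
\]
This identity defines symmetric tensors $\mathsf{H}_j(\bU)$, which represent the vectors $(\E h_\alpha)_{|\alpha|=j}$ isometrically. Each is the image under $\bU^{\otimes j}$ of a fixed tensor on $\mathbb{R}^2$. It vanishes unless $4$ divides $j$. In that case, expanding the hyperbolic cosine gives
\[
\|\mathsf{H}_j(\bU)\|^2=\sum_{a+b=j/2}\binom{2a}{a}\binom{2b}{b}4^{-j/2}=1 .
\]
Consequently, $|\langle\mathsf{H}_j(\bU),\mathsf{H}_j(\bU')\rangle|\le\|\bU^T\bU'\|^j$.

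Expand $h$ in products of Hermite polynomials of the columns, and let $\bU'$ be an independent copy of $\bU$. The Cauchy--Schwarz inequality bounds $(\E_1h-\E_0h)^2$ by $\operatorname{Var}_0(h)$ times
\[
\E\sum_{1\le j_1+\dots+j_{M_2}\le L}\ \prod_{i=1}^{M_2}\langle\mathsf{H}_{j_i}(\bU),\mathsf{H}_{j_i}(\bU')\rangle
\le\sum_{1\le s\le L/4}M_2^s\,\E\|\bU^T\bU'\|^{4s}.
\]
Here we used that $s$ can be written as an ordered sum of $M_2$ non-negative integers in at most $M_2^s$ ways. Each of the four entries of $\bU^T\bU'$ is distributed as a coordinate of a random unit vector. Passing to the Frobenius norm and using convexity gives
\[
\E\|\bU^T\bU'\|^{4s}\le16^s\,\frac{(4s-1)!!}{r^{2s}}\le\Big(\frac{16L^2}{r^2}\Big)^s .
\]
The resulting geometric series has ratio at most $1/2$, and its sum is at most $32M_2L^2/r^2$. \hfill$\square$

\end{document}
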